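\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Maillard Sampling in Batches:\\ The Polynomial Price of Geometric Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maillard sampling (MS) is a randomized $K$-armed bandit algorithm with explicit sampling probabilities. Bian and Jun (2022) showed that MS and its variant MS$^+$ have regret $\sqrt{KT}$ over $T$ rounds, up to logarithmic factors, and conjectured that MS handles delayed rewards better than UCB. We study rewards that arrive in batches whose endpoints grow by a factor $\gamma>1$, a schedule on which successive elimination keeps the $\sqrt{KT}$ rate. We show that MS and MS$^+$ lose this rate for every $\gamma>1$. On suitable Gaussian instances their regret is at least $K^{\kappa(\gamma)-o(1)}\sqrt{KT}$, where
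\[
\kappa(\gamma)=\frac{\sqrt\gamma\,(\sqrt\gamma-1)^3}{\gamma+(\sqrt\gamma-1)^2}.
\]
We then prove an upper bound with exponent $\max\{\kappa(\gamma),1/2\}$, so $\kappa(\gamma)$ is the exact exponent for all $\gamma\ge4.5$. UCB loses a factor exponential in $K$ on the same schedule.
\end{abstract}

\section{INTRODUCTION}

In a $K$-armed bandit problem, a learner pulls an arm $I_t\in[K]:=\{1,\dots,K\}$ in each round $t$ and earns an independent reward from that arm's distribution. Arm $a$ has an unknown mean $\mu_a$. Its noise is sub-Gaussian with a known parameter, which we scale to $1$. The learner aims to minimize the regret
\[
\Reg_T=\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{I_t}\Big).
\]

Maillard sampling (MS) pulls arm $a$ with probability proportional to $\exp(-N_a\hat\Delta_a^2/2)$. Here $N_a$ is the number of rewards seen from $a$, and $\hat\Delta_a$ is the distance from its empirical mean to the largest one. These probabilities are explicit, which makes the logs of MS convenient for off-policy evaluation. Bian and Jun (2022) proved that MS is asymptotically optimal, is sub-UCB, and has worst-case regret $O(\sqrt{KT\log T})$. Their variant MS$^+$ improves the last bound to $O(\sqrt{KT\log K})$.

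These guarantees assume that each reward is seen immediately. In their conclusion, Bian and Jun conjecture that MS outperforms UCB when rewards are delayed. The intuition is that a deterministic rule repeats one arm until new data arrive, while a randomized rule spreads its pulls.

We examine this for a standard form of delay, in which the algorithm is updated only at times $t_j\approx K\gamma^j$. Apart from rounding, it then always knows a fraction $1/\gamma$ of its past rewards. One might expect the regret to grow by a factor that depends only on $\gamma$, as it does for successive elimination. We show that MS behaves differently, and we make two contributions.

First, we prove a lower bound (Section~\ref{sec:lower}). For every $\gamma>1$, the worst-case regret of MS and MS$^+$ exceeds $\sqrt{KT}$ by a factor $K^{\kappa(\gamma)-o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa(\gamma)=\frac{(\sqrt\gamma-1)^2}{2}\Big(1-\frac1{q(\sqrt\gamma)}\Big),\qquad q(\lambda):=\lambda^2+(\lambda-1)^2 .
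\end{equation}
The function $\kappa$ is positive and increasing, with $\kappa(2)\approx0.046$, $\kappa(4)=2/5$, $\kappa(9)=24/13$, and $\kappa(\gamma)\sim\gamma/2$ as $\gamma\to\infty$. The growth rate of the batches thus enters the \emph{exponent} of $K$. The hard instances have unit-variance Gaussian rewards, the model for which MS is asymptotically optimal without delay.

Second, we prove an upper bound for all sub-Gaussian instances (Section~\ref{sec:upper}). It has exponent $\max\{\kappa(\gamma),1/2\}$, which matches the lower bound for $\gamma\ge4.5$. Table~\ref{tab:main} summarizes the results. On geometric batches the conjecture is true in the worst-case sense, but the near-minimax and sub-UCB guarantees of MS and MS$^+$ both fail. Section~\ref{sec:conc} lists what remains open.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Immediate rewards & Geometric batches\\
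\midrule
UCB1 & $O(\sqrt{\log T})$ & $\Omega(\gamma^{K/2})$\\
Successive elimination & $O(\sqrt{\log T})$ & $O(\sqrt{\log T})$\\
\midrule
MS, MS$^+$, $1<\gamma<4.5$ & $O(\sqrt{\log K})$ & between $K^{\kappa(\gamma)}$ and $K^{\max\{\kappa(\gamma),1/2\}}$ (\textbf{this work})\\
MS, MS$^+$, $\gamma\ge4.5$ & $O(\sqrt{\log K})$ & $K^{\kappa(\gamma)}$ (\textbf{this work})\\
\bottomrule
\end{tabular}
\caption{Worst-case regret divided by $\sqrt{KT}$, for fixed $\gamma$. Our entries omit factors $K^{\pm\eps}$ and powers of $\log T$. The other two batched entries are verified in Appendix~\ref{app:related}.}
\label{tab:main}
\end{table}

\section{PRELIMINARIES}

\textbf{Notations.} Arm $1$ is optimal, $\Delta_a=\mu_1-\mu_a$, and $\Delta_{\max}=\max_a\Delta_a$. We draw the rewards of each arm in advance. Let $\hat\mu_{a,(n)}$ be the mean of the first $n$ rewards of arm $a$, let $\xi_{a,n}=\hat\mu_{a,(n)}-\mu_a$, and let $S_{a,n}=n\xi_{a,n}$, with $S_{a,0}=0$. We assume $T\ge K\ge2$ and put $\ell=2+\ln T$. We write $x\lesssim y$ if $x\le c\,\ell^{c}y$ for a constant $c$. Constants may depend on $\gamma$, on the parameters of the algorithm, and on parameters fixed in a proof. They never depend on $K$, $T$, or the instance.

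\textbf{Batched sampling.} The update times are $t_0=K$ and $t_{j+1}=\lceil\gamma t_j\rceil$. \emph{Batch $j$} consists of rounds $t_j+1,\dots,t_{j+1}$, and its length is $b_j=\Theta(K\gamma^j)$. At \emph{update $j$} the learner sees the rewards of the first $t_j$ rounds. Let $n_{j,a}$ be the number of these that come from arm $a$. Algorithm~\ref{alg:ms} is MS when $B=1$ and $C=D=0$, and MS$^+$ when $D>0$.

\begin{algorithm}[t]
\caption{MS and MS$^+$ on geometric batches}\label{alg:ms}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma>1$, $B\ge1$, $C,D\in[0,1]$. Let $f(z)=(1+Dz^2/2)e^{-z^2/2}$.
\STATE Pull every arm once.
\FOR{$j=0,1,\dots$}
\STATE Set $m_j=\max_a\hat\mu_{a,(n_{j,a})}$ and $z_{j,a}=\sqrt{n_{j,a}}\,(m_j-\hat\mu_{a,(n_{j,a})})$.
\STATE If $z_{j,a}=0$ (arm $a$ is a \emph{leader}), set $w_{j,a}=B(1+C\ln(1+\ln(t_j/n_{j,a})))$.
\STATE For the other arms, set $w_{j,a}=f(z_{j,a})$.
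\STATE Draw the $b_j$ arms of batch $j$ independently from $p_{j,a}=w_{j,a}/Z_j$, where $Z_j=\sum_aw_{j,a}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $h_j=b_j/Z_j$. Then $k_{j,a}=h_jw_{j,a}$ is the conditional expected number of pulls of $a$ in batch $j$. For $z>0$ we have
\begin{equation}\label{eq:f}
\max\{0,z-2/z\}\le-(\ln f)'(z)\le z .
\end{equation}
Define the truncated weight $v_{a,n}(\theta)=\exp(-\min\{n(\theta-\hat\mu_{a,(n)})_+^2/2,\ 2\ell\})$, which is nonincreasing in $\theta$. For $t_j\le T$,
\begin{equation}\label{eq:w}
e^{-z_{j,a}^2/2}\le w_{j,a}\le3B\ell\,v_{a,n_{j,a}}(m_j),\qquad Z_j\ge1 .
\end{equation}

\textbf{Regret optimality.} The \emph{batch exponent} $\kappa^*(\gamma)$ of Algorithm~\ref{alg:ms} is the infimum of all $c$ such that $\EE\Reg_T\lesssim K^c\sqrt{KT}+K\Delta_{\max}$ for all instances and horizons. An algorithm is \emph{sub-UCB} if $\EE\Reg_T=O(\sum_{a:\Delta_a>0}(\Delta_a+\ln T/\Delta_a))$.

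\textbf{Concentration.} Let $\cE_a$ be the event that
\[
|S_{a,n'}-S_{a,n}|\le3\sqrt{\ell(n'-n)}\quad\text{for all }0\le n<n'\le T.
\]
Let $\cE$ be the event that every $\cE_a$ holds and that
\[
\big|\sqrt{n_{j+1,a}-n_{j,a}}-\sqrt{k_{j,a}}\big|\le2\sqrt\ell\quad\text{for all $a$ and all $j$ with }t_{j+1}\le T.
\]
On $\cE$ we have $k_{j,a}\le2n_{j+1,a}+8\ell$. So an arm whose count remains small must have had a small weight:
\begin{equation}\label{eq:clear}
h_je^{-z_{j,a}^2/2}\le10\,\ell\,n_{j',a}\qquad\text{whenever }j<j'\text{ and }t_{j'}\le T .
\end{equation}
The following quantities measure how much an arm can recover as it receives more samples. The maxima are over $1\le n\le n'\le T$.
\[
\Xi_a=\max\sqrt n\,|2\xi_{a,n'}-\xi_{a,n}|,\qquad V_a=e^{\Xi_a^2/2}\,\mathbf 1_{\cE_a},\qquad R_a(\theta)=\mathbf 1_{\cE_a}\max\frac{v_{a,n'}(\theta)}{v_{a,n}(\theta)} .
\]
Taking $n'=n$ shows that $\sqrt n|\xi_{a,n}|\le\Xi_a$. On $\cE_a$ we have $\Xi_a\le9\sqrt\ell$.

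\begin{lem}\label{lem:conc}
We have $\PP(\cE)\ge1-1/T$. For every arm $a$ and every deterministic $\theta\ge\mu_a$:
\begin{itemize}
\item[(a)] $\PP(V_a>y)\lesssim1/y$ for all $y>0$, and $\EE V_a\lesssim1$.
\item[(b)] $\EE R_a(\theta)\lesssim1$.
\item[(c)] On $\cE_a$, for $n\le T$, we have $v_{a,n}(\theta)=e^{-2\ell}$ if $\sqrt n(\theta-\mu_a)\ge5\sqrt\ell$. Moreover, multiplying $\theta-\mu_a$ by a number in $[1,1+4/\ell]$ changes $v_{a,n}(\theta)$ by at most a constant factor.
\end{itemize}
\end{lem}
Proofs that are not given in the main text are in the appendix.

\section{RELATED WORK}

MS appears in the thesis of Maillard (2011) and is the Gaussian case of the MED rule of Honda and Takemura (2011). Following Bian and Jun (2022), Qin et al.\ (2023, 2025) gave finite-time analyses for bounded rewards and exponential families. The first of these papers also observes that its method gives $O(\sqrt{KT\log K})$ for unmodified MS. All of these results assume immediate rewards.

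Chapelle and Li (2011) found experimentally that Thompson sampling tolerates delay better than UCB. For delays with a fixed distribution, regret bounds with an additive delay term are known for UCB and elimination (Joulani et al., 2013; Lancewicki et al., 2021) and for Thompson sampling (Wu and Wager, 2022). In our setting the delay is proportional to the elapsed time, so an additive delay term would be linear in $T$.

Perchet et al.\ (2016) and Gao et al.\ (2019) showed that algorithms designed for batches are near-optimal with very few updates. The closest work on an \emph{unmodified} randomized rule is that of Kalkanl{\i} and \"Ozg\"ur (2021a). For a fixed instance, they show that Thompson sampling keeps its almost sure asymptotic regret if $\limsup_j\ln(t_{j+1}-t_j)/\ln t_j<1$. This condition excludes geometric grids. Karbasi et al.\ (2021) and Kalkanl{\i} and \"Ozg\"ur (2021b) obtain finite-time bounds by letting the algorithm choose when each batch ends. We know of no earlier polynomial lower bound, or exact exponent, for MS or Thompson sampling on a fixed geometric grid.

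Our proofs use three standard tools: geometric discretization of sample sizes, exponential supermartingales, and a one-arm change of measure in the style of Lai and Robbins (1985).

\section{LOWER BOUND}\label{sec:lower}

Do the guarantees of MS and MS$^+$ survive on geometric batches, at least for small $\gamma$ or a suitable choice of $B,C,D$? Our main result shows that they do not.

\begin{thm}\label{thm:lower}
Fix $\gamma>1$, $\eps>0$, and $B,C,D$. For every sufficiently large $K$, there are a horizon $K\le T\le K^{O(1)}$ and a unit-variance Gaussian instance with $\Delta_{\max}\le1+\ln K$ on which Algorithm~\ref{alg:ms} satisfies
\[
\EE\Reg_T\ge K^{\kappa(\gamma)-\eps}\sqrt{KT}
\qquad\text{and}\qquad
\EE\Reg_T\ge K^{2\kappa(\gamma)-\eps}\sum_{a:\Delta_a>0}\Big(\Delta_a+\frac{\ln T}{\Delta_a}\Big).
\]
\end{thm}

In particular, $\kappa^*(\gamma)\ge\kappa(\gamma)>0$, and the batched algorithms are not sub-UCB.

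Before the proof, we explain the exponent informally. Take many arms with mean $0$, and measure $z$ and $\sqrt n\hat\mu$ in units of $\sqrt{2\ln K}$. The weights decay so quickly that a batch floods the arms with $z$ below some threshold $A$ and essentially ignores the others. The best ignored arm has $\sqrt n\hat\mu\approx1$ and $\sqrt n\,m_j\approx1+A$, so $m_{j+1}\approx m_j/(1+A)$. To keep pace with $t_j^{-1/2}$, the algorithm needs $1+A=\sqrt\gamma$.

At the next update, the ignored arms have total weight $Z\approx K^{1-A^2/q(\sqrt\gamma)}$. An arm with $z=A$ and $n$ samples doubles its count only if $tK^{-A^2}/Z$ is about $n$. This gives $n\approx(t/K)K^{-2\kappa(\gamma)}$, far below the fair share $t/K$. An optimal arm can therefore go unnoticed. The work in the proof is to show that this unbalanced state arises from the usual initialization and sustains itself.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf}

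Fix $\lambda\in(1,\sqrt\gamma)$ and $\delta\in(0,1/10)$. Write $q=q(\lambda)$ and
\[
\rho=1-4\delta,\qquad A=(\lambda-1)\sqrt\rho,\qquad \beta=A^2(1-1/q)-5\delta,\qquad \nu=2\ln\lambda<\ln\gamma .
\]
We take $\delta$ small enough that $\beta>0$. Note that $\beta\to2\kappa(\gamma)$ as $\delta\to0$ and $\lambda\to\sqrt\gamma$. Let
\[
L=\ln K,\qquad J=\Big\lceil\frac{(1+\beta)L}{\ln\gamma-\nu}\Big\rceil .
\]
We define $\cE$ and $\ell$ using the horizon $t_J=K^{O(1)}$, so $\ell=\Theta(L)$. All limits are as $K\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$.

In the \emph{base instance}, $\lceil K^{1-\delta}\rceil$ \emph{live} arms have rewards $\mathcal N(0,1)$, and the other arms have rewards $\mathcal N(-L,1)$. Call update $j$ \emph{starved} if at least $K^\rho$ live arms have $n_{j,a}\le t_jK^{-1-\beta}$.

\begin{prop}\label{prop:starve}
In the base instance, w.h.p.\ some update $j\le J$ is starved.
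\end{prop}

We first deduce the theorem. By averaging over updates and arms, there are a deterministic $j\le J$ and a live arm $a$ such that, with $n=t_jK^{-1-\beta}$, the event $H=\{n_{j,a}\le n\}$ satisfies
\[
\PP(H)\ge\frac{K^\rho}{2(J+1)K}=K^{-4\delta-o(1)}.
\]
In particular, $n\ge1$. Raise the mean of $a$ to $\Delta=n^{-1/2}$, and call the new law $\PP'$. The event $H$ depends on the rewards of $a$ only through the first $\lfloor n\rfloor$ of them. The Cauchy--Schwarz inequality, applied to their likelihood ratio, gives $\PP(H)^2\le e^{n\Delta^2}\PP'(H)=e\,\PP'(H)$. Every other arm now has gap at least $\Delta$. At horizon $T=t_j$, therefore,
\[
\EE'\Reg_T\ge\Delta(T-n)\PP'(H)\ge K^{-8\delta-o(1)}\Delta T .
\]
We have $\Delta T=K^{\beta/2}\sqrt{KT}=K^{1+\beta}/\Delta$, and the sum in the theorem is at most $K^{1+o(1)}/\Delta$. Taking $\delta$ small and $\lambda$ close to $\sqrt\gamma$ proves both inequalities. It remains to prove Proposition~\ref{prop:starve}.

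\paragraph{Basic estimates.}
For a live arm, Ville's inequality for the martingale $e^{-S_{a,n}-n/2}$ gives $\PP(\inf_n\hat\mu_{a,(n)}<-1)\le e^{-1/2}$. So w.h.p.\ some live arm has all its empirical means at least $-1$. We work on this event and on $\cE$. The arms that are not live then always have $z_{j,a}\ge L/2$, so their total weight is $o(1)$. Hence $Z_j\le K^{1-\delta+o(1)}$, and for $j\le J$,
\begin{equation}\label{eq:basic}
-1\le m_j\le3\sqrt\ell,\qquad \ln h_j\ge\delta L+j\ln\gamma-o(L).
\end{equation}

\paragraph{Ladders.}
At update $j$, the \emph{level} of a live arm is $x_a=\ln n_{j,a}$ and its \emph{score} is $g_a=\sqrt{n_{j,a}}\,\hat\mu_{a,(n_{j,a})}$. Thus $z_{j,a}=e^{x_a/2}m_j-g_a$. Let $u_1=A(\lambda-1)/q$, which is less than $\sqrt\rho$.

For a constant $r\ge2$, a \emph{rung $(x,u)$ of order $r$} is a set of at least $K^{\rho-u^2}L^{r^2}$ live arms with
\begin{equation}\label{eq:rung}
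|x_a-x|\le L^{-r},\qquad|g_a-u\sqrt{2L}|\le L^{-r}.
\end{equation}
A \emph{ladder} on $[\alpha,\omega]$ consists of a rung $(x,u)$ for every $x\in[\alpha,\omega]$ and every $u\in\{0,u_1,\sqrt\rho\}$. Rungs may overlap. Those with $u=\sqrt\rho$ will keep $m_j$ large, those with $u=u_1$ will keep $Z_j$ large, and those with $u=0$ will supply the next ladder.

\begin{lem}[Building rungs]\label{lem:build}
Fix $r\ge2$ and $\zeta>0$. W.h.p., the following holds for all $j<J$ and $x\ge\zeta L$. Suppose that at least $K^\rho L^{(r+2)^2}$ live arms satisfy
\[
|\ln k_{j,a}-x|\le L^{-r}/4\quad\text{and}\quad n_{j,a}\le2e^{-\sqrt L}k_{j,a}.
\]
Then at update $j+1$ there are rungs $(x,u)$ of order $r$ for all $u\in\{0,u_1,\sqrt\rho\}$.
\end{lem}

\begin{lem}[The first ladder]\label{lem:seed}
There are constants $J_0$ and $\zeta\in(0,\delta/12]$ such that, for every fixed $r\ge2$, w.h.p.\ there is a ladder of order $r$ on $[\zeta L,3\zeta L]$ at some update $j\le J_0$.
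\end{lem}

All our ladders lie at levels at least $\zeta L$. A rung is \emph{intact} at a later update if each of its arms has had $k_{j,a}\le2e^{-\sqrt L}n_{j,a}$ in every batch since the ladder was built. On $\cE$, such an arm receives at most $2k_{j,a}+8\ell\le5e^{-\sqrt L}n_{j,a}$ pulls per batch. Its count has therefore grown by a factor $1+O(Le^{-\sqrt L})$ in total, and by $\cE_a$ its score has changed by $o(L^{-r})$. So intact rungs still satisfy \eqref{eq:rung} with $2L^{-r}$ in place of $L^{-r}$.

Define
\[
\psi_j(x)=\ln\big[h_jf\big(e^{x/2}(m_j)_+\big)\big].
\]
When $m_j>0$, this is $\ln k_{j,a}$ for an arm of level $x$ and score $0$. The function $\psi_j$ is continuous and nonincreasing, so there is a unique \emph{front} $F_j$ with $\psi_j(F_j)=F_j-\sqrt L$.

From now on we work on the events of the two lemmas, for the boundedly many orders used below. We assume, for a contradiction, that no update $j\le J$ is starved.

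\paragraph{A ladder slows the front.}
Suppose that a ladder on $[\alpha,\omega]$ is built at update $i$. Let $c(u)=2\ln(1+u/A)$. We claim that, for $i\le j<J$,
\begin{equation}\label{eq:slow}
F_j\le\alpha+(j-i+1)\nu\qquad\text{as long as}\quad\alpha+(j-i)\nu+c(\sqrt\rho)\le\omega .
\end{equation}
Put $x=\alpha+(j-i)\nu$. We show by induction on $j$ that all rungs $(x',u)$ with $x'\ge x+c(u)$ are intact at update $j$. This is trivial for $j=i$. Assume it for $j$, and define $y$ by
\[
e^{(x+\nu)/2}m_j=yA\sqrt{2L}.
\]
Since $e^{c(\sqrt\rho)/2}=\lambda/(\lambda-1)$, the arms of rung $(x+c(\sqrt\rho),\sqrt\rho)$ have empirical mean $(1+o(1))A\sqrt{2L}\,e^{-(x+\nu)/2}$. Hence $y\ge1-o(1)$.

Let $A'=(A+u_1)/\lambda=A(2\lambda-1)/q$, which is less than $A$. The arms of rung $(x+c(u_1),u_1)$ have $z_{j,a}/\sqrt{2L}=yA'-u_1+o(y)$. Therefore
\[
Z_j\ge K^{\rho-u_1^2-(yA'-u_1)^2-o(y^2)} .
\]
An arm of a rung $(x',u)$ with $x'\ge x+\nu+c(u)$ has
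\[
z_{j,a}/\sqrt{2L}\ge y(A+u)-u-o(y)\ge yA-o(y).
\]
For such an arm we get $p_{j,a}\le K^{-\rho-Q(y)+o(y^2)}$, where
\[
Q(y)=y^2A^2-u_1^2-(yA'-u_1)^2=(A^2-A'^2)y^2+2A'u_1y-2u_1^2 .
\]
The coefficients of $y^2$ and $y$ are positive, so $Q(y)-o(y^2)\ge Q(1)-o(1)$. Since $A'-u_1=A\lambda/q$, we have $Q(1)=A^2(1-1/q)=\beta+5\delta$. Thus $p_{j,a}\le K^{-1-\beta-\delta+o(1)}$.

The rung $(x,0)$ is intact and update $j$ is not starved, so $t_j\le2e^xK^{1+\beta}$. It follows that $k_{j,a}=b_jp_{j,a}\le e^xK^{-\delta+o(1)}$, which completes the induction step. The same calculation with level $x+\nu$ and score $0$ gives $\psi_j(x+\nu)\le x-\delta L+o(L)$. Hence $F_j\le x+\nu$, proving \eqref{eq:slow}.

\paragraph{Replacing a ladder.}
Let
\[
d_j=\zeta L\Big(1-\frac{12}{\delta L}\Big)^j,\qquad \eta_j=d_j-d_{j+1}=\frac{12d_j}{\delta L}\le1 .
\]
For $j\le J$ we have $d_j=\Theta(L)$. We construct a sequence of ladders. One that is built at update $i$ will occupy an interval $[\alpha,\omega]$ with
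\begin{equation}\label{eq:inv}
\omega=\alpha+2d_i,\qquad\zeta L\le\alpha\le\zeta L+i\nu+O(\sqrt L).
\end{equation}
The first is the lower part of the ladder in Lemma~\ref{lem:seed}. A ladder stays in use up to and including the first batch $j\ge i$ with $F_j>\omega-d_{j+1}$.

Put $z^F_j=e^{F_j/2}m_j$. We claim that every batch $j<J$ in which the ladder is in use satisfies
\begin{equation}\label{eq:front}
m_j>0,\qquad F_j\le\min\{\omega,\ \alpha+(j-i)\nu+O(1)\},\qquad \delta L\le(z^F_j)^2=O(L).
\end{equation}
Assume this for the batches $i\le j'<j$. These have $F_{j'}\le\omega-d_j$. In each of them, the arms of rung $(\omega-d_j/2,\sqrt\rho)$ therefore had $z_{j',a}\ge\frac12e^{d_j/4}-O(\sqrt L)=K^{\Omega(1)}$, and so $k_{j',a}<1$. This rung is thus intact at update $j$, which gives $e^{\omega/2}m_j\ge e^{d_j/4}$. Hence $m_j>0$ and $\psi_j(\omega)<0$, so $F_j\le\omega$.

The other bound on $F_j$ follows from \eqref{eq:slow} if the condition there holds, and from $F_j\le\omega$ if it fails. Its $O(1)$ term is at most $\nu+c(\sqrt\rho)$. Now \eqref{eq:basic} and \eqref{eq:inv} give
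\[
(z_j^F)^2/2\ge-\ln f(z^F_j)=\ln h_j-F_j+\sqrt L\ge(\delta-\zeta-o(1))L\ge\delta L/2 .
\]
The same identity gives $z^F_j=O(\sqrt L)$ if $F_j\ge0$. If $F_j<0$, then $z^F_j\le m_j\le3\sqrt\ell$. This proves \eqref{eq:front}.

By \eqref{eq:f} and \eqref{eq:front}, an arm of an intact rung $(x,0)$ with $x\ge F_j$ has $k_{j,a}\le(1+o(1))e^{F_j-\sqrt L}$. Such a rung therefore stays intact through batch $j$.

Now let $j<J$ be the last batch in which the ladder is in use. All rungs $(x,0)$ with $x\in[\omega-d_j,\omega]$ are intact at update $j$. Since $\omega-d_{j+1}<F_j\le\omega$, this interval contains $[F_j-\eta_j,F_j]$. If the ladder has order $r+2$, then \eqref{eq:f} and \eqref{eq:front} show that the arms of rung $(x,0)$, for $x\in[F_j-\eta_j,F_j]$, are not leaders and satisfy
\[
\ln k_{j,a}=\psi_j(x)+O(L^{-r-1}).
\]
Moreover,
\[
\psi_j(F_j-\eta_j)-\psi_j(F_j)\ge\frac{(z^F_j)^2}2(1-e^{-\eta_j})-\eta_j\ge\frac{\delta L\eta_j}4-1=3d_j-1 .
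\]
So the image of $[F_j-\eta_j,F_j]$ under $\psi_j$ contains $[\alpha',\alpha'+2d_{j+1}]$, where $\alpha'=F_j+\sqrt L$. The arms in question have counts at most $(1+o(1))e^{F_j}$. Lemma~\ref{lem:build} therefore gives a ladder of order $r$ on $[\alpha',\alpha'+2d_{j+1}]$ at update $j+1$. By \eqref{eq:front},
\[
\alpha\le\alpha'\le\alpha+(j+1-i)\nu+O(\sqrt L).
\]

At a replacement we have $F_j>\alpha+d_i$, so \eqref{eq:front} gives $j-i\ge d_J/(2\nu)$. There are thus at most $2\nu J/d_J=O(1)$ replacements, and this bound does not depend on the orders. Hence \eqref{eq:inv} holds throughout. A large enough constant order for the first ladder keeps all orders at least $2$.

\paragraph{Conclusion of the proof.}
The top rung $(\omega,0)$ of the current ladder is intact at update $J$. By \eqref{eq:inv},
\[
\omega\le3\zeta L+J\nu+o(L)\le J\nu+L/2.
\]
By the choice of $J$, we have $\ln(t_JK^{-1-\beta})\ge J\ln\gamma-\beta L\ge J\nu+L$. So update $J$ is starved. This contradiction proves Proposition~\ref{prop:starve} and Theorem~\ref{thm:lower}. \qed

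\section{MATCHING UPPER BOUND}\label{sec:upper}

We now show that, once $\kappa(\gamma)\ge1/2$, no sub-Gaussian instance has a larger exponent.

\begin{thm}\label{thm:upper}
Fix $\gamma>1$, $\eps>0$, and $B,C,D$. For every instance with $1$-sub-Gaussian noise and every $T\ge K$, Algorithm~\ref{alg:ms} satisfies
\[
\EE\Reg_T\lesssim K^{\max\{\kappa(\gamma),1/2\}+\eps}\sqrt{KT}+K\Delta_{\max}.
\]
\end{thm}

Since $\kappa(4.5)>1/2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.

\begin{cor}
For every $\gamma\ge4.5$, MS and MS$^+$ have batch exponent $\kappa^*(\gamma)=\kappa(\gamma)$.
\end{cor}

The proof of Theorem~\ref{thm:upper} rests on a deterministic inequality that compares an arm at two updates.

\begin{lem}\label{lem:key}
Let $i<i'$ with $t_{i'}\le T$. If $\Lambda\ge2$ and $m_i-\mu_1\le\Lambda(m_{i'}-\mu_1)$, then every arm $a$ satisfies
\[
z_{i,a}\le\Lambda z_{i',a}+(\Lambda-1)\Xi_a\le\sqrt{q(\Lambda)\,(z_{i',a}^2+\Xi_a^2)} .
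\]
\end{lem}
\begin{proof}
Let $n=n_{i,a}$ and $n'=n_{i',a}$. Since $\Delta_a\ge0$, we have $m_i-\mu_a\le\Lambda(m_{i'}-\mu_a)$. Hence
\[
z_{i,a}\le\Lambda\sqrt n\,(m_{i'}-\hat\mu_{a,(n')})+\sqrt n\,(2\xi_{a,n'}-\xi_{a,n})+(\Lambda-2)\sqrt n\,\xi_{a,n'} .
\]
As $n\le n'$, the three terms are at most $\Lambda z_{i',a}$, $\Xi_a$, and $(\Lambda-2)\Xi_a$. The second inequality is Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We choose new parameters for this proof. Fix $\lambda>\sqrt\gamma$ such that $\beta:=(\lambda-1)^2(1-1/q(\lambda))$ satisfies
\[
1\le\beta\le\max\{2\kappa(\gamma),1\}+2\eps.
\]
Then $\lambda>2$. Let $M=\lceil1+\beta\rceil$, and fix an integer $J$ with $\lambda^{J-M-2}\ge\gamma^{J/2}$.

Call the $M$ arms with the largest $V_a$ \emph{exceptional} (all arms, if $K\le M$), and call the others \emph{ordinary}. Put
\[
W=K+\sum_{a\text{ ordinary}}V_a .
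\]
The $V_a$ are independent. By Lemma~\ref{lem:conc}(a) and $\binom Kr\le(eK/r)^r$, the $r$-th largest of them exceeds $y$ with probability at most $(c_r/y)^r$, where $c_r\lesssim K/r$. For $r>M$, its moment of order $p=(1+\beta)/2$ is thus at most $c_r^p\,r/(r-p)\le2c_r^p$. Minkowski's inequality gives
\begin{equation}\label{eq:W}
\EE W^{(1+\beta)/2}\lesssim K^{(1+\beta)/2}.
\end{equation}
For a large constant $c_*$, define
\[
x_j=\Big(\frac{c_*\ell^3W^{1+\beta}}{K\gamma^j}\Big)^{1/2}.
\]
Call batch $j$ \emph{calm} if $m_j\le\mu_1+x_j$. We work on $\cE$. Batch $0$ is calm because $m_0\le\mu_1+3\sqrt\ell$.

\paragraph{Calm batches recur.}
We claim that if batch $j$ is calm and $t_{j+J}\le T$, then one of the batches $j+1,\dots,j+J$ is calm.

Suppose not, and let $\bar n=25\ell/x_{j+J}^2$. In each of these $J$ batches, an arm with count above $\bar n$ has truncated weight $e^{-2\ell}$, by Lemma~\ref{lem:conc}(c). In particular, it is not a leader.

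Let $c_1=3B(M+2)$. If $c_*$ is large enough, \eqref{eq:clear} gives the following implication for all $j\le i<i'\le j+J$ and $s\ge0$:
\begin{equation}\label{eq:impl}
Z_i\le c_1\ell W^{1-s}\ \text{ and }\ n_{i',a}\le\bar n
\quad\Longrightarrow\quad
e^{z_{i,a}^2/2}\ge\frac{b_i\,x_{j+J}^2}{250\,c_1\ell^3W^{1-s}}>W^{\beta+s}.
\end{equation}
By \eqref{eq:w}, the condition on $Z_i$ always holds with $s=0$. A leader has $z_{i,a}=0$, so its later counts exceed $\bar n$. Each arm therefore leads at most one of the $J$ batches. So there are batches $j=i_0<i_1<\dots<i_{J-M}\le j+J$ such that each $i_r$ with $r\ge1$ has an ordinary leader.

Set $y_0=x_j$ and $\alpha_0=\sqrt\beta$. For $r\ge1$, set
\[
y_r=m_{i_r}-\mu_1>0,\qquad\lambda_r=\frac{y_{r-1}}{y_r},\qquad\alpha_r=\Big(\beta+\frac{\alpha_{r-1}^2}{q(\lambda_r)}\Big)^{1/2}.
\]
We show by induction that
\begin{equation}\label{eq:ind}
\lambda_r\ge1+\alpha_{r-1}\quad(r\ge1),\qquad Z_{i_r}\le c_1\ell W^{1-(\alpha_r^2-\beta)}\quad(r\ge0).
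\end{equation}
Assume the bound on $Z_{i_{r-1}}$. By \eqref{eq:impl}, every arm with $n_{i_r,a}\le\bar n$ has
\[
z_{i_{r-1},a}>\alpha_{r-1}\sqrt{2\ln W}.
\]
Apply Lemma~\ref{lem:key} with $\Lambda=\max\{\lambda_r,2\}$ to an ordinary leader of batch $i_r$. This arm has $z_{i_r,a}=0$ and $\Xi_a\le\sqrt{2\ln W}$, so $\Lambda>1+\alpha_{r-1}\ge2$. Hence $\Lambda=\lambda_r$, which proves the first part of \eqref{eq:ind}.

Let $s=\alpha_{r-1}^2/q(\lambda_r)\le1$. For every arm with $n_{i_r,a}\le\bar n$, Lemma~\ref{lem:key} now gives $e^{-z_{i_r,a}^2/2}\le V_aW^{-s}$. Summing \eqref{eq:w} over the arms yields
\[
Z_{i_r}\le3B\ell\,(M+Ke^{-2\ell}+W^{1-s})\le c_1\ell W^{1-s},
\]
which is the second part.

Next we show that $y_r/\alpha_r^2$ shrinks by a factor of at least $\lambda$ at each step. The function $\alpha^2/q(1+\alpha)$ is increasing, and $\beta+(\lambda-1)^2/q(\lambda)=(\lambda-1)^2$. So \eqref{eq:ind} gives $1\le\alpha_r\le\lambda-1$ for all $r$, by induction. Write $\alpha=\alpha_{r-1}$. On $[2,\infty)$, the derivative of $\Lambda/q(\Lambda)$ is $(1-2\Lambda^2)/q(\Lambda)^2\in(-2/5,0)$. Also $\beta/\alpha^2\ge1-1/q(\lambda)\ge4/5$. Therefore
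\[
\frac{\lambda_r\alpha_r^2}{\alpha^2}=\frac{\beta\lambda_r}{\alpha^2}+\frac{\lambda_r}{q(\lambda_r)}
\ge\frac{\beta(1+\alpha)}{\alpha^2}+\frac{1+\alpha}{q(1+\alpha)}
\ge\frac{\beta\lambda}{(\lambda-1)^2}+\frac\lambda{q(\lambda)}=\lambda .
\]
The first inequality holds because the expression is increasing in $\lambda_r$. The second holds because both terms are decreasing in $\alpha$.

It follows that $y_{J-M}\le\lambda^{2-(J-M)}x_j\le x_{j+J}$. So batch $i_{J-M}$ is calm. This contradiction proves the claim.

\paragraph{Regret after a calm batch.}
Fix $j\ge1$ with $t_j<T$. By the claim, there is a calm batch $i$ with $j-J\le i<j$. It satisfies $m_i\le\mu_1+\bar x$, where $\bar x=\gamma^{J/2}x_j$. By \eqref{eq:w}, it also satisfies $1/h_i\lesssim\gamma^{-j}$.

Arms with $\Delta_a\le\ell^2\bar x$ contribute at most $\ell^2\bar x$ to $\sum_a\Delta_ap_{j,a}$. For any other arm $a$, let $\theta_a=\mu_1-\Delta_a/\ell$. We show that
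\begin{equation}\label{eq:pa}
p_{j,a}\lesssim\big(V_1+R_a(\theta_a)\big)\Big(\frac{\gamma^{-j}}{\Delta_a^2}+\frac1{T^2}\Big).
\end{equation}

Suppose first that $m_j<\theta_a$. Then arm $1$ is underestimated by more than $\Delta_a/\ell$, so $n_{j,1}\le9\ell^3/\Delta_a^2$. Hence
\[
z_{i,1}\le\sqrt{n_{j,1}}\,\bar x+\Xi_1\le3\ell^{-1/2}+\Xi_1,
\]
which gives $e^{z_{i,1}^2/2}=O(V_1)$. Now \eqref{eq:clear} implies $1\lesssim V_1\gamma^{-j}/\Delta_a^2$, and \eqref{eq:pa} follows.

Suppose next that $m_j\ge\theta_a$. Then $p_{j,a}\lesssim v_{a,n_{j,a}}(\theta_a)$ by \eqref{eq:w}. If $n_{j,a}>100\ell/\Delta_a^2$, this truncated weight equals $e^{-2\ell}\le T^{-2}$. Otherwise, \eqref{eq:clear} gives $v_{a,n_{i,a}}(m_i)\lesssim\gamma^{-j}/\Delta_a^2+T^{-2}$. Since $m_i-\mu_a\le(1+4/\ell)(\theta_a-\mu_a)$, Lemma~\ref{lem:conc}(c) gives the same bound for $v_{a,n_{i,a}}(\theta_a)$. The definition of $R_a$ then yields \eqref{eq:pa}.

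Because $W\ge K$ and $\beta\ge1$, the arms in \eqref{eq:pa} have $\Delta_a\ge\sqrt{K\gamma^{-j}}$. Thus, on $\cE$,
\[
\sum_a\Delta_ap_{j,a}\lesssim x_j+\sum_a\big(V_1+R_a(\theta_a)\big)\Big(\sqrt{\frac{\gamma^{-j}}K}+\frac{\Delta_a}{T^2}\Big).
\]
By \eqref{eq:W} and Lemma~\ref{lem:conc}, the right side has expectation $\lesssim K^{\beta/2}\gamma^{-j/2}+\Delta_{\max}/T$. The event $\cE^c$ adds at most $\Delta_{\max}/T$. Multiply by $b_j=O(K\gamma^j)$ and sum over $j$ with $K\gamma^j\le T$. The total is $\lesssim K^{\beta/2}\sqrt{KT}+\Delta_{\max}$. The initialization and batch $0$ cost $O(K\Delta_{\max})$, which completes the proof. \qed

\section{CONCLUSION}\label{sec:conc}

We have shown that geometric batches cost Maillard sampling a power of the number of arms, and we have found that power for $\gamma\ge4.5$. Randomization avoids the exponential loss of UCB. However, no fixed choice of the parameters of MS$^+$ recovers the rate of successive elimination.

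Several questions remain. First, our bounds do not meet when $\kappa(\gamma)<1/2$. For doubling batches they give $0.046<\kappa^*(2)\le1/2$. Second, the lower bound is asymptotic in $K$ and exhibits one horizon for each $K$. We have not estimated how many arms are needed for the effect to be visible. Third, our proof uses the fact that MS compares every arm with the largest empirical mean, and we do not know the exponent for Thompson sampling. Finally, one could let $\gamma$ tend to $1$ with $K$ and ask for the sparsest fixed grid on which MS stays within logarithmic factors of $\sqrt{KT}$.

\subsection*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item J.~Bian and K.-S.~Jun. Maillard sampling: Boltzmann exploration done optimally. \emph{AISTATS}, 2022.
\item O.~Chapelle and L.~Li. An empirical evaluation of Thompson sampling. \emph{NeurIPS}, 2011.
\item Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
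\item J.~Honda and A.~Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. \emph{Machine Learning}, 85, 2011.
\item P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\item C.~Kalkanl{\i} and A.~\"Ozg\"ur. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021a.
\item C.~Kalkanl{\i} and A.~\"Ozg\"ur. Batched Thompson sampling. \emph{NeurIPS}, 2021b.
\item A.~Karbasi, V.~Mirrokni, and M.~Shadravan. Parallelizing Thompson sampling. \emph{NeurIPS}, 2021.
\item T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\item T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. \emph{ICML}, 2021.
\item O.-A.~Maillard. \emph{Apprentissage s\'equentiel: bandits, statistique et renforcement}. PhD thesis, Universit\'e Lille 1, 2011.
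\item V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.
\item H.~Qin, K.-S.~Jun, and C.~Zhang. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. \emph{NeurIPS}, 2023.
\item H.~Qin, K.-S.~Jun, and C.~Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback-Leibler Maillard sampling. arXiv:2502.14379, 2025.
\item H.~Wu and S.~Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.
\end{list}

\appendix

\section{Related Algorithms}\label{app:related}

The following two calculations are standard. We include them to justify Table~\ref{tab:main}.

UCB1 spends batch $j$ on the arm that maximizes $\hat\mu_{a,(n_{j,a})}+\sqrt{2\ln t_j/n_{j,a}}$. Take noiseless rewards with $\mu_1=1$ and distinct other means in $[0,1/2]$. For large $K$, an arm that has received a full batch has a smaller index than any arm with one sample. So the first $K$ batches go to distinct arms, starting with arm $1$. At $T=t_K\ge K\gamma^K$, the regret is $\Omega(T)=\Omega(\gamma^{K/2}\sqrt{KT})$. Lancewicki et al.\ (2021) exploit the same repetition under a constant delay.

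Successive elimination, as in Gao et al.\ (2019), always pulls a least-pulled active arm. At update $j$, each active arm therefore has at least $n=\lfloor t_j/K\rfloor$ samples. Remove the arms whose empirical mean is more than $6\sqrt{\ell/n}$ below the best active one. On $\bigcap_a\cE_a$, arm $1$ survives and all survivors have gap at most $12\sqrt{\ell/n}$. Summing over batches gives regret $O(\sqrt{KT\ell}+K\Delta_{\max})$.

\section{Proof of Lemma~\ref{lem:conc}}

The sub-Gaussian tail bound gives $\sum_a\PP(\cE_a^c)\le2KT^2e^{-9\ell/2}$. If $X$ is binomial with mean $k$, then $\PP(|\sqrt X-\sqrt k|\ge s)\le2e^{-s^2}$. This follows from the Chernoff bound and $x\ln(x/k)-x+k\ge(\sqrt x-\sqrt k)^2$. So the second condition of $\cE$ fails with probability at most $2KTe^{-4\ell}$. The two bounds sum to less than $1/T$.

We drop the index $a$, and write $g_n=\sqrt n\,\xi_n$ and $\Delta=\theta-\mu_a$. Then $-\ln v_n(\theta)$ is a $2\sqrt\ell$-Lipschitz function of $\sqrt n\Delta-g_n$.

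(c) On $\cE_a$ we have $|g_n|\le3\sqrt\ell$, which gives the first statement. If $\sqrt n\Delta\ge5\sqrt\ell$, increasing $\Delta$ leaves $v_n$ unchanged. Otherwise, the stated change in $\Delta$ moves $\sqrt n\Delta-g_n$ by at most $20/\sqrt\ell$.

For (a) and (b), round each $n\le T$ down to a point $\tilde n$ of the grid $\{\lceil(1+\ell^{-2})^i\rceil:i\ge0\}$. There are $O(\ell^3)$ grid points up to $T$, and $\tilde n\le n\le(1+\ell^{-2})\tilde n$. On $\cE_a$,
\begin{equation}\label{eq:round}
|\xi_n-\xi_{\tilde n}|\le\frac{|S_n-S_{\tilde n}|}n+|S_{\tilde n}|\Big(\frac1{\tilde n}-\frac1n\Big)\le\frac6{\sqrt{n\ell}} .
\end{equation}

(a) For fixed $n\le n'$, the variable $\sqrt n(2\xi_{n'}-\xi_n)$ is a linear combination of the noise terms. Its squared coefficients sum to
\[
n^2\Big(\frac2{n'}-\frac1n\Big)^2+\frac{4n(n'-n)}{n'^2}=1,
\]
so it is $1$-sub-Gaussian. On $\cE_a$, \eqref{eq:round} shows that rounding $n$ and $n'$ changes it by $O(\ell^{-1/2})$, and hence changes its square by $O(1)$. A union bound over pairs of grid points gives $\PP(V_a>y)=O(\ell^6/y)$. Since $V_a\le e^{41\ell}$, integrating gives $\EE V_a=O(\ell^7)$.

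(b) By \eqref{eq:round} and the argument for (c), rounding $n$ changes $v_n(\theta)$ by at most a constant factor on $\cE_a$. It therefore suffices to treat one pair $n\le n'$ of grid points and then sum over pairs. Let $\bar v_n=\exp(-(\sqrt n\Delta-g_n)_+^2/2)$ and $Y_n=\exp(\Delta S_n-n\Delta^2/2)$. Expanding the square gives
\[
Y_ne^{-g_n^2/2}\le\bar v_n\le Y_n.
\]
(If $g_n>\sqrt n\Delta$, the upper bound holds because $Y_n\ge1$.) Hence
\[
\frac{v_{n'}(\theta)}{v_n(\theta)}\le1+\frac{\bar v_{n'}}{\bar v_n}\le1+e^{g_n^2/2}\,\frac{Y_{n'}}{Y_n}.
\]
The ratio $Y_{n'}/Y_n$ is independent of $g_n$ and has mean at most $1$. Finally, $\EE[e^{g_n^2/2};|g_n|\le3\sqrt\ell]\le1+9\ell$ by the sub-Gaussian tail bound. \qed

\section{Proofs for the Lower Bound}

We use the notation of Section~\ref{sec:pf}. Deterministic statements are made on $\cE$ and on the event in \eqref{eq:basic}. Probabilities are computed without conditioning on these events.

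\subsection{Proof of Lemma~\ref{lem:build}}

Since $k_{j,a}\le t_J$, only $x\le\ell$ is relevant. Take a grid in $[\zeta L,\ell]$ with spacing $L^{-r}/4$. For a grid point $\tilde x$, let $\mathcal S$ be the set of live arms with $|\ln k_{j,a}-\tilde x|\le L^{-r}/2$ and $n_{j,a}\le2e^{-\sqrt L}k_{j,a}$. This set is determined at update $j$.

Let $P_a$ be the number of pulls of $a$ in batch $j$. Let $G_a$ be the sum of the resulting rewards divided by $\sqrt{P_a}$, or an independent standard Gaussian if $P_a=0$. The actions in a batch do not depend on its rewards. So, given update $j$ and these actions, the $G_a$ are independent standard Gaussians. Each is within $L^{-r}/2$ of $u\sqrt{2L}$ with probability $\Omega(K^{-u^2}L^{-r})$.

Suppose that $|\mathcal S|\ge K^\rho L^{(r+2)^2}$. The expected number of such arms in $\mathcal S$ is then $\Omega(K^{\rho-u^2}L^{r^2+4})$. Since $u^2\le\rho$, the Chernoff bound shows that there are at least $K^{\rho-u^2}L^{r^2}$ of them, except with probability $e^{-\Omega(L^4)}$. A union bound covers all $j$, $\tilde x$, and $u$.

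Given $x$ as in the lemma, choose $\tilde x$ within $L^{-r}/4$ of it. Then $\mathcal S$ is large enough, and its arms have $|\ln k_{j,a}-x|\le3L^{-r}/4$. On $\cE$ they have $P_a=k_{j,a}(1+O(K^{-\zeta/3}))$, so their new level is $\ln k_{j,a}+o(L^{-r})$. Their old rewards sum to at most $3\sqrt{\ell n_{j,a}}$ in absolute value, so their new score is $G_a+o(L^{-r})$. This gives \eqref{eq:rung}. \qed

\subsection{Proof of Lemma~\ref{lem:seed}}

Let $s=\sqrt{\delta L}$. For $y\ge s/2$, define $\chi_j(y)=\ln[h_jf(m_j+y)]$. This is $\ln k_{j,a}$ for an arm whose only reward so far is $-y$. By \eqref{eq:f} and $m_j\ge-1$,
\begin{equation}\label{eq:chi}
\chi_j(y)-\chi_j(y')\ge(1-o(1))\,\frac{y'^2-y^2}2\qquad(s/2\le y\le y').
\end{equation}
Let $U_j$ be the smallest $y\ge s/2$ with $\chi_j(y)\le-\sqrt L$.

\paragraph{Step 1: w.h.p.\ $U_j>s$ for some $j<J_0$, where $J_0$ is a constant.}
If $U_j\le s$, then $(m_j+s)^2/2\ge\ln h_j\ge(1-o(1))s^2$. Hence $m_j\in[s/3,3\sqrt\ell]$. Cut this range into $O(1)$ cells of width $\eps_0\sqrt L$, where $\eps_0$ is a small constant. By Lemma~\ref{lem:conc}(b) and Markov's inequality, w.h.p.
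\[
\sum_{a\text{ live}}R_a(\theta)\le K^{1-\delta+o(1)}
\]
for the left endpoint $\theta$ of every cell.

Suppose that $j<j'<J$ and that $m_j$ and $m_{j'}$ both lie in the cell with left endpoint $\theta$. Let $n_*=225\ell/s^2=O(1)$. By Lemma~\ref{lem:conc}(c), the live arms with $n_{j',a}>n_*$ have total weight $o(1)$ in batch $j'$. The same is true of the arms that are not live.

For each remaining arm, \eqref{eq:clear} gives $e^{-z_{j,a}^2/2}\le10\ell n_*/h_j$. Replacing $m_j$ by $\theta$ changes $z_{j,a}=O(\sqrt L)$ by $O(\eps_0\sqrt L)$. For small enough $\eps_0$ we therefore have $v_{a,n_{j,a}}(\theta)\le K^{\delta/4}/h_j$. By \eqref{eq:w} and the definition of $R_a$,
\[
1\le Z_{j'}\le o(1)+K^{1-3\delta/4+o(1)}/h_j .
\]
Since $b_{j'}=\Omega(K)$, this gives $h_{j'}\ge K^{\delta/2}h_j$. But $1\le h_j\le K^{O(1)}$ for all $j<J$, so each cell is visited $O(1)$ times. Thus only $O(1)$ batches have $U_j\le s$. The resulting constant $J_0$ does not depend on $r$.

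\paragraph{Step 2: many arms still have one sample.}
Let $\bar U_j=\max\{s/2,U_0,\dots,U_{j-1}\}$. By Step 1, there is a first $j<J_0$ with $U_j\ge\bar U_j+s/(2J_0)$. For this $j$ we have $\bar U_j\le s$.

Cut $[s/2,3s]$ into intervals of length $L^{-r-2}$. Assign a live arm with first reward $-y$ to the interval that contains $y$. W.h.p., each interval at position $y$ receives $K^{1-\delta+o(1)}e^{-y^2/2}$ arms.

Call an arm \emph{stray} if it is pulled in some batch $i<J_0$ in which $k_{i,a}\le e^{-\sqrt L}$. Given the first rewards, each arm is stray with probability at most $J_0e^{-\sqrt L}$. By Markov's inequality and a union bound over the $L^{O(1)}$ intervals, w.h.p.\ at most half of the arms in each interval are stray. An arm that is not stray and has $y\ge\bar U_j$ still has exactly one sample at update $j$.

Apply this to the first interval to the right of $s$. At least $K^{1-3\delta/2-o(1)}$ arms have $\ln k_{j,a}\ge\chi_j(s+1)$. Since $\sum_ak_{j,a}=b_j=O(K)$, we get $\chi_j(s+1)\le(3/2+o(1))s^2$. Then \eqref{eq:chi} gives $U_j\le(2+o(1))s$. Hence every interval inside $[\bar U_j,U_j+1]$ has at least $K^{1-3\delta-o(1)}$ arms with one sample at update $j$. This is more than $K^\rho L^{(r+2)^2}$.

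\paragraph{Step 3: these arms form a ladder.}
Since $U_j>s/2$, we have $\chi_j(U_j)=-\sqrt L$. By \eqref{eq:chi}, $\chi_j(\bar U_j)\ge(1-o(1))s^2/(4J_0)$. Set $\zeta=\delta/(15J_0)$. Every $x\in[\zeta L,3\zeta L]$ then equals $\chi_j(y)$ for some $y\in[\bar U_j,U_j]$.

On $[s/2,3s]$ we have $|\chi_j'|=O(\sqrt L)$. So the one-sample arms in the first interval to the right of $y$ satisfy $\ln k_{j,a}=x+O(L^{-r-1})$. They also satisfy $n_{j,a}=1\le2e^{-\sqrt L}k_{j,a}$. Lemma~\ref{lem:build} gives a ladder of order $r$ on $[\zeta L,3\zeta L]$ at update $j+1\le J_0$. \qed

\end{document}
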